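\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\UR}{UR}
\DeclareMathOperator{\OV}{OV}
\newcommand{\plus}{DQRAT\textsuperscript{+}}

\begin{document}
\title{The Limits of Unit Propagation with Universal Reduction\\ in DQBF Preprocessing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Universal reduction during unit propagation strengthens vivification, unit propagation look-ahead, and the redundancy property DQRAT for dependency quantified Boolean formulas (DQBFs). We ask which formulas these techniques refute when they are applied without limit, and how many universal expansions they can replace.

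We study the calculus that consists of these techniques, clause deletion, and the introduction of new variables. Without expansions and dependency schemes, it refutes exactly the formulas that Q-resolution refutes. These are the formulas without a possibilistic no-signalling model, and they form an EXPTIME-complete set. On a succinct pigeonhole formula, the calculus cannot save any of the $n$ expansions that make the prefix linear, whatever the proof size. On a second formula with $O(n)$ clauses, the smallest refutation with at most $t\le n$ expansions has size $2^{n-t}$, up to factors polynomial in $n$. The lower bounds are unconditional. They also hold when each expansion is replaced by applying a resolution path dependency scheme to one universal variable. The method further gives a lower bound of $2^{(n-2)/(d+1)}-1$ for QU-resolution with independent extension of nesting depth $d$.
\end{abstract}

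\section{Introduction}

Dependency quantified Boolean formulas (DQBFs) extend quantified Boolean formulas (QBFs) by giving every existential variable its own set of universal variables on which it may depend. Their satisfiability problem is NEXPTIME-complete~\cite{PRA}. Many solvers combine two kinds of reasoning to cope with this. Preprocessing simplifies the formula by cheap rules, several of which rest on unit propagation~\cite{HQSpre}. Universal expansion eliminates a universal variable and may double the formula. The solver HQS, for instance, expands until the dependency sets are linearly ordered and a QBF remains~\cite{HQS}.

Wimmer and Hu~\cite{WH}, following Lonsing and Egly~\cite{LE}, made the first kind of reasoning stronger. They showed that universal reduction may be used during unit propagation once the dependencies of the tested clause have been abstracted. This improves vivification, unit propagation look-ahead (UPLA), and Blinkhorn's redundancy property DQRAT~\cite{Bl}, which becomes \plus. They proved the techniques sound and left their effectiveness open. Two questions arise. What can the techniques achieve if they are iterated without limit? And how much expansion can they replace?

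Earlier work does not answer these questions. Q-resolution and QU-resolution are incomplete for DQBF, as examples show~\cite{BCJ,BCSS}. The proof system DQRAT is complete~\cite{Bl}, but it contains a rule that removes dependencies by the reflexive resolution path scheme~\cite{SS}. Chew and Peitl introduced independent extension, which p-simulates DQRAT~\cite{CP25}, and showed that DQRAT with a stronger dependency scheme is p-equivalent to it~\cite{CP26}. These are upper bounds on proof size. Lower bounds are harder to obtain, because RAT rules can define arbitrary new variables. On QBFs, a superpolynomial lower bound for extended Frege with universal reduction would require a breakthrough in circuit or propositional proof complexity~\cite{BBCP}.

In this paper, we answer the first question completely and give tight worst-case bounds for the second. Our calculus contains the techniques of~\cite{WH}, clause deletion, and new variables. We call the expansion of one universal variable, and the application of a resolution path scheme to one universal variable, \emph{non-local steps}. The results are as follows.
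\begin{itemize}
\item Without non-local steps, the calculus refutes a DQBF if and only if Q-resolution does, and this happens if and only if the formula has no \emph{no-signalling model} (Theorem~\ref{th:char}). Deciding this is EXPTIME-complete (Theorem~\ref{th:exp}). We also obtain an exact semantic condition for the soundness of Q-resolution with a dependency scheme, where full exhibition is known to be sufficient but not necessary~\cite{BBCSS}.
\item A formula $P_n$ with $O(n)$ clauses needs exactly $n$ non-local steps, regardless of proof size (Theorem~\ref{th:php}). So every additional expansion makes more formulas refutable.
\item A formula $M_n$ with $O(n)$ clauses is refutable without non-local steps. With at most $t\le n$ of them, its smallest refutation has size between $2^{n-t-3}$ and $O(n^4 2^{n-t})$ (Theorem~\ref{th:trade}).
\item With independent extension, $M_n$ has polynomial-size refutations, but only of nesting depth $\Omega(n/\log n)$ (Theorem~\ref{th:ind}).
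\end{itemize}
The lower bounds use no complexity assumption and place no limit on ordinary extension variables. They do restrict the non-local steps or the nesting depth. For $M_n$ this is unavoidable, since it has polynomial-size refutations in unrestricted DQRAT.

Several ideas come from elsewhere. No-signalling behaviour is a notion from physics~\cite{PR}. We use its possibilistic form~\cite{Ab}, and Lemma~\ref{lem:ns} is an instance of its closure under wirings~\cite{Ba}. In the probabilistic setting, no-signalling provers also lead to EXPTIME~\cite{KRR}. The decomposition of propagation in Lemma~\ref{lem:dec} is in the spirit of the comparison of QRAT and QRAT\textsuperscript{+} by Chew and Clymo~\cite{CC}. Our lower bounds trace a counterexample backwards through a proof, as round-based strategy extraction does for QBF~\cite{GVB}, and then use standard adversaries for decision trees~\cite{LNNW} and resolution width~\cite{AD}. The main new point is an invariant: all the preprocessing rules preserve the cost of evaluating a candidate Skolem function, and a non-local step at most doubles it.

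\section{Foundations}

A DQBF $\Psi=\Pi:\varphi$ over a finite set $V$ of variables consists of a prefix $\Pi$ and a matrix $\varphi$. The prefix declares each variable universal or existential, and gives each existential variable $y$ a set $D_y$ of universal variables. The matrix is a set of non-tautological clauses. Tautologies are discarded whenever they arise. A \emph{Skolem function} provides, for each $y$, a Boolean function of $D_y$ such that $\varphi$ becomes true under all universal assignments. The formula is \emph{satisfiable} if a Skolem function exists.

We set $\dep(y)=D_y$ for existential $y$ and $\dep(u)=\{u\}$ for universal $u$. For a clause $C$, $\dep(C)$ is the union of these sets over its variables. A variable $v$ \emph{depends on} $u$ if $u\in\dep(v)$, and $S_u$ is the set of existential variables that depend on $u$. The symbol $\models$ always denotes propositional satisfaction or implication. The length $|\Psi|$ is the number of symbols of $\Psi$, with one symbol per variable occurrence, so $|\Psi|\ge|V|+1$.

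\begin{definition}[Universal Reduction, Q-Resolution]
A universal literal $\ell\in C$ is \emph{reducible} if $\var(\ell)\notin\dep(C\setminus\{\ell\})$. The clause $\UR(C)$ is $C$ without its reducible literals. \emph{Q-resolution} derives clauses from the matrix by removing a reducible literal and by forming non-tautological resolvents on existential variables. \emph{QU-resolution} also resolves on universal variables.
\end{definition}

\begin{definition}[Look-Ahead, DQAT, \cite{WH}]
Let $C$ be a non-tautological clause over $V$. The \emph{abstraction} $\Pi_C$ removes the variables of $\dep(C)$ from all dependency sets and makes them existential with empty dependency sets.

A \emph{look-ahead} on $C$ keeps a trail, which initially consists of the negated literals of $C$. In each step it takes a clause $D\in\varphi$ with no literal on the trail, deletes the literals falsified by the trail, and applies universal reduction with respect to $\Pi_C$. If one literal remains, it is \emph{propagated}, i.e., appended to the trail. If none remains, there is a \emph{conflict}. The clause $C$ has property \emph{DQAT} if a conflict can be reached. Tautologies have DQAT by convention.
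\end{definition}

\begin{definition}[Outer Variables, \plus, \cite{Bl,WH}]
For existential $y$, let $\OV(y)=\{v\in V\mid\dep(v)\subseteq D_y\}$. For universal $u$, let $K_u=\bigcap_{y\in S_u}D_y$, or the set of all universal variables if $S_u=\emptyset$, and let
\[
\OV(u)=K_u\cup\{y\text{ existential}\mid y\notin S_u,\ D_y\subseteq K_u\}.
\]
Let $\ell\in C$. For $D\in\varphi$ with $\neg\ell\in D$, let $O_D$ consist of the literals of $D\setminus\{\neg\ell\}$ whose variables lie in $\OV(\var(\ell))$. The \emph{outer resolvent} is $C\cup O_D$ if $\ell$ is existential, and $(C\setminus\{\ell\})\cup O_D\cup\{\neg\ell\}$ if $\ell$ is universal. The clause $C$ has property \emph{\plus} on $\ell$ with respect to $\Pi:\varphi$ if all its outer resolvents have DQAT.
\end{definition}

\begin{definition}[Spurious Dependencies, \cite{CP26}]\label{def:spur}
For universal $u$, let $\ell_0=u$ and $\ell_1=\neg u$. For $c\in\{0,1\}$, let $R_c$ be the least set of literals over $S_u$ such that, for every $C\in\varphi$:
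\begin{itemize}
\item if $\ell_c\in C$, then all literals of $C$ over $S_u$ are in $R_c$;
\item if $q\in R_c$, $\neg q\in C$ and $\neg\ell_c\notin C$, then all literals of $C\setminus\{\neg q\}$ over $S_u$ are in $R_c$.
\end{itemize}
The dependency of $y\in S_u$ on $u$ is \emph{spurious} if no literal $p$ on $y$ has $p\in R_0$ and $\neg p\in R_1$.
\end{definition}

This is the scheme $\mathcal D^{\forall\mathrm{pure}}$. The reflexive resolution path scheme $\mathcal D^{\mathrm{rrs}}$ omits the condition $\neg\ell_c\notin C$, so every dependency it removes is spurious in our sense.

\section{Preprocessing as a Calculus}

\subsection{Derivations}

\begin{definition}[Preprocessing Steps]
A \emph{preprocessing step} does one of the following.
\begin{itemize}
\item[(P1)] After a look-ahead on $C$, add $C\lor p$ for a propagated literal $p$, or add $C$ if there was a conflict.
\item[(P2)] Delete clauses.
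\item[(P3)] Add a clause that has \plus{} on an existential literal.
\item[(P4)] Replace $\varphi\land C$ by $\varphi\land(C\setminus\{\ell\})$, if $C$ has \plus{} on the universal literal $\ell$ with respect to $\Pi:\varphi$.
\item[(P5)] Add variables to the prefix and enlarge dependency sets, or else remove variables that do not occur in the matrix.
\end{itemize}
\end{definition}

Rule (P1) covers weakening, resolution and universal reduction:
\begin{itemize}
\item A superset of a clause of $\varphi$ gives an immediate conflict.
\item In a look-ahead on the resolvent of $A\lor v$ and $B\lor\neg v$, the first clause shrinks to $v$. This literal is either reduced, which is a conflict, or propagated, after which the second clause gives a conflict.
\item If $\ell\in C$ is reducible, then $\var(\ell)$ stays universal in a look-ahead on $C\setminus\{\ell\}$, and $C$ gives a conflict.
\end{itemize}
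The clauses produced by vivification and UPLA in~\cite{WH} are added by (P1) or are resolvents of such clauses.

\begin{definition}[Non-Local Steps]
A \emph{non-local step} on a universal variable $u$ is one of the following.
\begin{itemize}
\item[(N1)] \emph{Expansion.} Remove $u$, and replace each $y\in S_u$ by $y^0,y^1$ with dependency set $D_y\setminus\{u\}$. The new matrix is $\varphi^0\land\varphi^1$, where $\varphi^c$ arises from $\varphi$ by substituting $c$ for $u$ and $y^c$ for each $y\in S_u$.
\item[(N2)] \emph{Dependency removal.} Remove $u$ from the dependency sets of any number of variables whose dependency on $u$ is spurious.
\end{itemize}
A \emph{refutation} of $\Psi_0$ is a sequence $\Psi_0,\dots,\Psi_L$ in which each formula follows from the previous one by a preprocessing or non-local step, and $\Psi_L$ contains the empty clause. Its \emph{size} is $\sum_i|\Psi_i|$.
\end{definition}

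Every DQRAT proof, with either dependency scheme~\cite{Bl,CP26}, is such a refutation up to a polynomial change in size. An application of the dependency rule that concerns $r$ universal variables counts as $r$ steps (N2). This splitting is possible because $R_0$ and $R_1$ are determined by the matrix and $S_u$ alone.

A \emph{gate} is an existential variable defined as a Boolean function of at most four other variables, by one clause for each assignment of these inputs. Unless stated otherwise, its dependency set is the union of the sets $\dep(v)$ of its inputs. Gates can be introduced by (P5) and (P3), since all outer resolvents are tautologies. The calculus therefore contains extended resolution.

\subsection{Elementary Steps}

We now replace the syntactic conditions by semantic ones. These need not be efficiently checkable.

\begin{definition}[Elementary Steps]
An \emph{elementary step} is a step (P5), or one of the following steps from $\Pi:\varphi$ to $\Pi:\varphi'$.
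\begin{itemize}
\item[(E1)] \emph{Consequence:} $\varphi\models\varphi'$.
\item[(E2)] \emph{Reduction:} $\varphi'=\varphi\cup\{\UR(C)\mid C\in\varphi\}$.
\item[(E3)] \emph{Existential overwriting:} every existential $y$ has a Boolean function $h_y$ of the variables $\OV(y)$ such that, whenever $\alpha\models\varphi$, simultaneously setting each $y$ to $h_y(\alpha)$ gives an assignment that satisfies $\varphi'$.
\item[(E4)] \emph{Universal overwriting:} there are a universal $u$ and a Boolean function $h$ of the variables $\OV(u)$ such that $\alpha[u\mapsto h(\alpha)]\models\varphi$ implies $\alpha\models\varphi'$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:dec}
A preprocessing step on a formula with $v$ variables is a sequence of at most $2v+4$ elementary steps. For (P1), only (E1) and (E2) are needed.
\end{lemma}

\begin{proof}
Consider a look-ahead on $C$, and assume that the current matrix implies $C\lor q$ for all literals $q$ propagated so far. Let the next clause be $D$. Write $P$ for the literals of $D$ removed by universal reduction, and $p$ for the remaining literal, which is absent in case of a conflict.

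A model of the matrix that falsifies $C$ satisfies the whole trail. So the matrix implies $C\lor P\lor p$, and we add this clause by (E1). It is not a tautology, because the variables of $P\lor p$ are not on the trail. The variables of $P$ are universal in $\Pi_C$, so they lie outside $\dep(C)$. They were reduced, so they also lie outside $\dep(p)$. Hence (E2) adds a subclause of $C\lor p$.

A look-ahead has at most $v+1$ steps, and any number of look-aheads can be simulated in parallel. With one final consequence step, we can thus add the clause of (P1), or all outer resolvents of a clause, in at most $2v+3$ elementary steps. Step (P2) is a consequence step. It remains to finish (P3) and (P4) by one overwriting. Let $G=\bigwedge_D O_D$, where $D$ ranges over the clauses of $\varphi$ that contain $\neg\ell$.

For (P3), overwrite $\ell$ by $\ell\lor G$ and keep all other variables. Let $\alpha$ satisfy $\varphi$ and the outer resolvents. If $G$ is true, then $\ell$ becomes true. This satisfies $C$, and every clause containing $\neg\ell$ remains true through $O_D$. If $G$ is false, nothing changes, and some $O_D$ is false. Its outer resolvent shows that $C$ is true.

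For (P4), overwrite $\ell$ by $\ell\land\neg G$. Suppose that the result $\alpha^*$ of overwriting $\alpha$ satisfies $\varphi$, $C$ and the outer resolvents. If $\alpha\ne\alpha^*$, then $\ell$ and $G$ are true in $\alpha$. So $\alpha\models\varphi$ in either case. If $\ell$ is false in $\alpha^*$, then $C\setminus\{\ell\}$ is true in $\alpha^*$, and hence in $\alpha$. Otherwise $\alpha=\alpha^*$, $\ell$ is true and some $O_D$ is false. Its outer resolvent shows that $\alpha\models C\setminus\{\ell\}$.
\end{proof}

\section{Preprocessing without Non-Local Steps}

\subsection{No-Signalling Models}

A Skolem function fixes one value of $y$ for each assignment of $D_y$. The following notion only requires that $y$ \emph{can keep} its value when a variable outside $D_y$ changes.

\begin{definition}[No-Signalling Model]
Let $\alpha$ be an assignment of all variables and $u$ a universal variable. A \emph{$u$-neighbour} of $\alpha$ is an assignment that differs from $\alpha$ on $u$ and agrees with it on all variables that do not depend on $u$.

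A \emph{no-signalling model} of $\Pi:\varphi$ is a non-empty set $T$ of assignments satisfying $\varphi$ such that every $\alpha\in T$ has a $u$-neighbour in $T$ for every universal $u$.
\end{definition}

By flipping one variable at a time, we can \emph{move} $\alpha\in T$ to any universal assignment $\mu$ within $T$. This keeps the value of every variable $v$ for which $\alpha$ and $\mu$ agree on $\dep(v)$. The assignments produced by a Skolem function form a no-signalling model. The converse fails.

\begin{example}\label{ex:pr}
Up to renaming literals, the formula of~\cite{BCJ} that Q-resolution cannot refute is
\[
\forall x\forall z\,\exists y(x)\,\exists y'(z):\ (y\leftrightarrow y')\leftrightarrow(x\land z).
\]
It requires $y(1)\ne y'(0)\ne y(0)\ne y'(1)$ and $y(1)=y'(1)$, so it is unsatisfiable. But the satisfying assignments of the matrix form a no-signalling model: after flipping $x$ we can repair $y$, and after flipping $z$ we can repair $y'$. This model is the support of the Popescu--Rohrlich box~\cite{PR}.
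\end{example}

\begin{lemma}\label{lem:ns}
Let $\Psi'$ follow from $\Psi$ by an elementary step, and let $T$ be a no-signalling model of $\Psi$. Then $\Psi'$ has a no-signalling model. For (E1) and (E2), $T$ itself is one.
\end{lemma}

\begin{proof}
The case (E1) is clear. For (E2), suppose that $\alpha\in T$ falsifies $\UR(C)$. Move $\alpha$ so as to falsify the reducible literals of $C$, keeping the other universal variables. No variable of $\UR(C)$ changes, so a member of $T$ falsifies $C$, which is impossible.

For (E3), overwrite every member of $T$. If $y$ does not depend on $u$, then no variable of $\OV(y)$ does. So $u$-neighbours remain $u$-neighbours.

For (P5), give new existential variables the value $0$ and new universal variables all values. Enlarging a dependency set only weakens the condition on neighbours. To remove unused variables, take the members of $T$ in which the removed universal variables are $0$, and restrict them to the remaining variables.

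For (E4), write $\alpha^*=\alpha[u\mapsto h(\alpha)]$ and let $T'=\{\alpha\mid\alpha^*\in T\}$. All members of $T'$ satisfy $\varphi'$. For $\gamma\in T$ and $c\in\{0,1\}$, let $\delta=\gamma$ if $h(\gamma[u\mapsto c])=\gamma(u)$, and otherwise let $\delta\in T$ be a $u$-neighbour of $\gamma$. Put $\gamma^c=\delta[u\mapsto c]$. No variable of $\OV(u)\setminus\{u\}$ depends on $u$, so
\[
h(\gamma^c)=h(\gamma[u\mapsto c])=\delta(u).
\]
Hence $(\gamma^c)^*=\delta$ and $\gamma^c\in T'$. Moreover, $\gamma^c$ agrees with $\gamma$ on all variables that do not depend on $u$. It follows that $T'$ is non-empty, and that $(\alpha^*)^{1-\alpha(u)}$ is a $u$-neighbour of $\alpha\in T'$.

Now let $w\neq u$ be universal. Take a $w$-neighbour $\gamma\in T$ of $\alpha^*$ and put $\beta=\gamma^{\alpha(u)}$. Among the universal variables, $\beta$ and $\alpha$ differ exactly on $w$. There are two cases.
\begin{itemize}
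\item If $w\in K_u$, an existential variable that does not depend on $w$ does not depend on $u$ either. It has the same value in $\beta$, $\gamma$, $\alpha^*$ and $\alpha$.
\item If $w\notin K_u$, no variable of $\OV(u)$ depends on $w$. Then $h(\gamma[u\mapsto\alpha(u)])=h(\alpha)=\gamma(u)$, and so $\beta=\gamma[u\mapsto\alpha(u)]$.
\end{itemize}
In both cases $\beta$ is a $w$-neighbour of $\alpha$.
\end{proof}

\subsection{The Refutable Formulas}

\begin{lemma}\label{lem:sat}
Let $\Gamma$ be the set of clauses derivable from $\Psi$ by Q-resolution. If $\Gamma$ does not contain the empty clause, then the assignments satisfying $\Gamma$ form a no-signalling model of $\Psi$.
\end{lemma}

\begin{proof}
Call a partial assignment \emph{good} if it assigns all universal variables and falsifies no clause of $\Gamma$. A good assignment $\tau$ extends to any unassigned variable $y$. Otherwise both values of $y$ would falsify a clause, and $\tau$ would falsify their resolvent on $y$. That resolvent is then non-tautological and belongs to $\Gamma$. So every good assignment extends to a model of $\Gamma$.

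Every universal assignment is good, since a clause without existential literals reduces to the empty clause. Thus $\Gamma$ has a model.

Let $\alpha\models\Gamma$ and let $u$ be universal. Obtain $\tau$ from $\alpha$ by flipping $u$ and unassigning $S_u$. Suppose that $\tau$ falsifies $C\in\Gamma$. Then $C$ contains a literal $\ell$ on $u$, since $\alpha\models C$, and it contains no variable of $S_u$. So $C\setminus\{\ell\}\in\Gamma$. But $\alpha$ falsifies this clause, a contradiction. Hence $\tau$ is good, and it extends to a $u$-neighbour of $\alpha$.
\end{proof}

\begin{theorem}[Reach of Preprocessing]\label{th:char}
For every DQBF $\Psi$, the following are equivalent:
\begin{enumerate}
\item Q-resolution refutes $\Psi$.
\item $\Psi$ has a refutation that only adds clauses with property DQAT.
\item $\Psi$ has a refutation without non-local steps.
\item The empty clause can be obtained from $\Psi$ by elementary steps.
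\item $\Psi$ has no no-signalling model.
\end{enumerate}
Moreover, a non-tautological clause over $V$ can be obtained by repeated steps (P1) if and only if all members of all no-signalling models of $\Psi$ satisfy it.
\end{theorem}

\begin{proof}
Resolvents and reducts have DQAT, so 1 implies 2, which implies 3. Lemmas~\ref{lem:dec}, \ref{lem:ns} and~\ref{lem:sat} give $3\Rightarrow4$, $4\Rightarrow5$ and $5\Rightarrow1$.

By Lemmas~\ref{lem:dec} and~\ref{lem:ns}, (P1) preserves every no-signalling model. Conversely, if $C$ holds in all of them, then $\Gamma\models C$ by Lemma~\ref{lem:sat}. By the implicational completeness of propositional resolution, $C$ follows from $\Gamma$ by resolution and weakening. These are steps (P1).
\end{proof}

So the RAT rules and new variables do not add any refutable formula. The last statement identifies exactly which clauses can be learned by iterating the look-ahead behind vivification and UPLA.

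\begin{corollary}\label{cor:chain}
Preprocessing steps refute all unsatisfiable DQBFs with prefix $\Pi$ if and only if the dependency sets of $\Pi$ are linearly ordered by inclusion.
\end{corollary}

\begin{proof}
If they are, the formulas are QBFs, on which Q-resolution is complete~\cite{KKF}. Otherwise there are $y,y'$ with $x\in D_y\setminus D_{y'}$ and $z\in D_{y'}\setminus D_y$. With the matrix of Example~\ref{ex:pr}, the formula is unsatisfiable, as we see by fixing all other universal variables. The satisfying assignments of the matrix again form a no-signalling model.
\end{proof}

As in~\cite{BBCSS}, view a dependency scheme as a map $\mathcal D$ that turns a QBF $\Phi$ into a DQBF $\mathcal D(\Phi)$ by shrinking dependency sets. Then Q($\mathcal D$)-resolution and QU($\mathcal D$)-resolution on $\Phi$ are Q-resolution and QU-resolution on $\mathcal D(\Phi)$. Determining which schemes make these calculi sound is a problem raised in~\cite{BB}. Since QU-resolution steps are steps (P1), Theorem~\ref{th:char} gives an exact semantic condition.

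\begin{corollary}
Q($\mathcal D$)-resolution is sound if and only if QU($\mathcal D$)-resolution is sound, if and only if $\mathcal D(\Phi)$ has a no-signalling model for every true QBF $\Phi$.
\end{corollary}

\subsection{Complexity}

\begin{theorem}\label{th:exp}
Deciding whether a DQBF has a refutation without non-local steps is EXPTIME-complete. This holds even if the only dependency sets are two disjoint sets $X$, $Z$ and their union.
\end{theorem}

\begin{proof}
There are at most $3^{|V|}$ clauses, so the Q-resolution closure can be computed in exponential time.

For hardness, recall that EXPTIME equals alternating polynomial space~\cite{CKS}. Fix such a machine and an input. Encode configurations as words of polynomial length $n$, with initial configuration $p_0$. Each word is accepting, rejecting, existential or universal, and words $p$ of the last two types have successors $s_0(p)$ and $s_1(p)$. Types and successors are computed by circuits of polynomial size.

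The \emph{winning} configurations are generated in stages. Accepting configurations are winning. An existential configuration is winning if some successor is, and a universal one if both are.

Take universal words $x$ and $z$ of length $n$, with variable sets $X$ and $Z$, and existential variables $a(X)$, $c(X)$ and $b(Z)$. Using gates with dependency set $X\cup Z$, the matrix expresses:
\begin{enumerate}
\item if $z=p_0$, then $b$;
\item if $z=x$ and $b$, then $a$;
\item if $a$, then $x$ is not accepting;
\item if $a$, $x$ is existential and $z\in\{s_0(x),s_1(x)\}$, then $b$;
\item if $a$, $x$ is universal and $z=s_c(x)$, then $b$.
\end{enumerate}
If $p_0$ is not winning, let $a$ and $b$ indicate the non-winning configurations, and let $c$ select a non-winning successor of each non-winning universal configuration. This gives a Skolem function, and hence a no-signalling model.

Suppose that $p_0$ is winning and that $T$ is a no-signalling model. By condition~1, some member of $T$ has $b=1$ and a winning value $p$ of $z$. Choose one for which the stage of $p$ is least. Move $x$ to $p$. This keeps $z$ and $b$, so now $a=1$, and $p$ is not accepting. If $p$ is existential, let $p'$ be a successor of smaller stage. If $p$ is universal, let $p'=s_c(p)$ for the current value of $c$; it has smaller stage as well. Move $z$ to $p'$. This keeps $x$, $a$ and $c$, so $b=1$, contradicting the choice of $p$.

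By Theorem~\ref{th:char}, the formula is refutable if and only if the machine accepts.
\end{proof}

In particular, unless EXPTIME $=$ NEXPTIME, no satisfiability-preserving re-encoding that runs in polynomial time can make the preprocessing steps complete.

\section{Preprocessing with Non-Local Steps}

\subsection{Tracing Counterexamples}

Fix finite non-empty sets of \emph{questions} and \emph{answers}. A \emph{table} $O$ assigns an answer to each question. Decision trees ask questions adaptively. We assume that they remember answers and never repeat a question.

\begin{definition}[Implementation]
An \emph{implementation} $A$ of $\Psi$ consists of a decision tree $A_{y,\sigma}$ with Boolean output for every existential $y$ and every assignment $\sigma$ of $D_y$. To \emph{evaluate} $A$ at a universal assignment $\mu$ is to run all trees $A_{y,\mu|D_y}$. On a table $O$, this extends $\mu$ to an assignment $A^O(\mu)$ of all variables. We call $\mu$ a \emph{counterexample} if $A^O(\mu)$ falsifies the matrix. The \emph{cost} of $A$ is the largest number of distinct questions asked in one evaluation, over all $O$ and $\mu$.
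\end{definition}

\begin{definition}[Fan-Out]
A step from $\Psi$ to $\Psi'$ has \emph{fan-out} $k$ if the following holds for every implementation $A$ of $\Psi$ of cost at most $\kappa$. There is an implementation $A'$ of $\Psi'$ of cost at most $k\kappa$. For every universal assignment $\mu'$ and clause $C'$ of $\Psi'$, there is also a decision tree of depth at most $k\kappa$, the \emph{probe}, such that on every table $O$:
\begin{itemize}
\item[(B1)] the probe asks every question that the trees of $A'$ for the variables of $C'$ ask at $\mu'$;
\item[(B2)] if $A'^{\,O}(\mu')$ falsifies $C'$, the probe outputs a counterexample $\mu$ for $A$ and has asked all questions of the evaluation of $A$ at $\mu$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:one}
Every elementary step has fan-out $1$.
\end{lemma}

\begin{proof}
For (E1), let $A'=A$, and let the probe evaluate $A$ at $\mu'$.

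For (E2), do the same for old clauses. For $C'=\UR(C)$, the probe evaluates $A$ at the assignment $\mu$ obtained from $\mu'$ by falsifying the reducible literals of $C$. The variables of $C'$ use the same trees at $\mu$ and $\mu'$, which gives (B1) and (B2).

For (E3), the tree $A'_{y,\sigma}$ runs the trees of $A$ for the existential variables in $\OV(y)$, whose arguments are determined by $\sigma$, and outputs the value of $h_y$. The evaluations of $A'$ and $A$ at $\mu'$ ask the same questions. The probe evaluates $A$ at $\mu'$.

For (E4), keep the trees of the variables outside $S_u$. For $y\in S_u$ we have $K_u\subseteq D_y$. So $A'_{y,\sigma}$ can run the trees for the existential variables in $\OV(u)$, compute the value $c$ of $h$, and then run $A_{y,\sigma[u\mapsto c]}$. Let $\alpha=A'^{\,O}(\mu')$ and $\mu=\mu'[u\mapsto h(\alpha)]$. The existential variables of $\OV(u)$ do not depend on $u$. Hence evaluating $A'$ at $\mu'$ runs exactly the trees of the evaluation of $A$ at $\mu$, and $A^O(\mu)=\alpha[u\mapsto h(\alpha)]$. If $\alpha$ falsifies $\varphi'$, then $\mu$ is a counterexample for $A$. The probe evaluates $A'$ at $\mu'$ and outputs $\mu$.

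For (P5), new existential variables are constantly $0$, new dependencies are ignored, and removed universal variables are fixed to $0$. The probe evaluates $A$ at the corresponding assignment.
\end{proof}

The proof of the next lemma uses a pointwise version of the known soundness argument for resolution path schemes~\cite{BB,CP26}.

\begin{lemma}\label{lem:two}
Every non-local step has fan-out $2$.
\end{lemma}

\begin{proof}
In both cases, the probe evaluates $A$ at $\mu'[u\mapsto0]$ and $\mu'[u\mapsto1]$, with results $\alpha_0$ and $\alpha_1$. We construct $A'$ so that its evaluation at $\mu'$ only runs trees from these two evaluations, and so that the result satisfies the new matrix whenever $\alpha_0$ and $\alpha_1$ satisfy $\varphi$. This proves the lemma. For (N1), take $A'_{y^c,\sigma}=A_{y,\sigma[u\mapsto c]}$ and keep the other trees.

For (N2), note that $\alpha_0$ and $\alpha_1$ agree outside $S_u\cup\{u\}$. We modify them to $\beta_0$ and $\beta_1$. For each $y\in S_u$ on which they differ, let $p$ be the literal on $y$ that is true in $\alpha_0$.
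\begin{itemize}
\item If $p\notin R_0$, make $p$ false in $\beta_0$.
\item If $p\in R_0$ and $\neg p\notin R_1$, make $p$ true in $\beta_1$.
\end{itemize}
Nothing else changes. The values $\beta_0(y)$ and $\beta_1(y)$ are determined by $\alpha_0(y)$ and $\alpha_1(y)$, and they coincide if the dependency of $y$ on $u$ is spurious. So there is an implementation $A'$ for the new prefix whose evaluation at $\mu'$ gives $\beta_{\mu'(u)}$. Assume that $\alpha_0,\alpha_1\models\varphi$. We show that $\beta_0,\beta_1\models\varphi$.

Suppose that $\beta_0$ falsifies $C\in\varphi$. Then $\neg u\notin C$. Since $\alpha_0\models C$, the clause contains a literal $p\notin R_0$ that was made false. Hence $u\notin C$. Since $\alpha_1\models C$, it also contains a literal $q\ne p$ that is true in $\alpha_1$ and false in $\beta_0$. So $\alpha_0$ and $\alpha_1$ differ on $\var(q)$, and $\beta_0$ was not changed there. This means $\neg q\in R_0$. Definition~\ref{def:spur} now gives $p\in R_0$, a contradiction.

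Suppose that $\beta_1$ falsifies $C\in\varphi$. Then $u\notin C$. Since $\alpha_1\models C$, the clause contains a literal $q$ that was made false, so $\neg q\in R_0$ and $q\notin R_1$. Hence $\neg u\notin C$. Since $\alpha_0\models C$, it also contains a literal $p\neq q$ that is true in $\alpha_0$ and false in $\beta_1$. So $\alpha_0$ and $\alpha_1$ differ on $\var(p)$, and $\beta_1$ was not changed there. From $\neg q\in R_0$ we get $p\in R_0$. As $\beta_1$ was not changed, $\neg p\in R_1$. This gives $q\in R_1$, a contradiction.
\end{proof}

\begin{theorem}[Extraction]\label{th:extract}
Let $L\ge1$ steps lead from $\Psi$ to a formula containing the empty clause, and let $W$ be the product of their fan-outs. Let $A$ be an implementation of $\Psi$ of cost at most $\kappa$.
\begin{enumerate}
\item There is a decision tree of depth at most $\kappa WL$ that, on every table, outputs a counterexample for $A$ and asks all questions of the evaluation at it.
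\item If there are at least $\kappa W$ answers, then some injective partial table answers all questions of an evaluation of $A$, and the result of this evaluation falsifies the matrix.
\end{enumerate}
\end{theorem}

\begin{proof}
The steps give implementations $A=A_0,\dots,A_L$ of the successive formulas. All probes have depth at most $\kappa W$.

For the first statement, start with the empty clause and any universal assignment of the last formula. Run the probes in reverse order. By (B2), each yields a universal assignment and a falsified clause of the preceding formula.

For the second statement, we go backwards while maintaining a universal assignment $\mu_i$, a clause $C_i$ of the $i$-th formula, and an injective partial table $\rho$. The table $\rho$ answers all questions that the trees of $A_i$ for the variables of $C_i$ ask at $\mu_i$, and these answers make $C_i$ false. For $i=L$, take the empty clause and the empty table.

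To pass from $i$ to $i-1$, first restrict $\rho$ to the questions that these trees actually ask. Then run the probe for $\mu_i$ and $C_i$. Whenever it asks a question outside the domain of $\rho$, extend $\rho$ by an unused answer. To see that one exists, complete the current $\rho$ arbitrarily to a table. On this table the probe asks the pending question and all questions added so far. By (B1), it also asks all questions that were kept in $\rho$. So fewer than $\kappa W$ answers are in use.

When the probe stops, (B2), applied to any completion of $\rho$, provides $\mu_{i-1}$ and $C_{i-1}$. It also shows that $\rho$ answers the whole evaluation at $\mu_{i-1}$. For $i=1$, this is the claim.
\end{proof}

By Lemmas~\ref{lem:dec}, \ref{lem:one} and~\ref{lem:two}, a refutation of size $S$ with at most $t$ non-local steps gives such a sequence with
\begin{equation}\label{eq:LW}
W\le2^t\qquad\text{and}\qquad L\le4S.
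\end{equation}

\subsection{The Number of Expansions}

We identify binary words with numbers, most significant bit first, and write $N=2^n$. For two words $p,q$ of length $k$, whose entries are variables or constants, their \emph{comparator} consists of the gates $e_0=1$, $d_0=0$ and
\[
e_i=e_{i-1}\land(p_i\leftrightarrow q_i),\qquad
d_i=d_{i-1}\lor(e_{i-1}\land p_i\land\neg q_i)\qquad(1\le i\le k).
\]
We write $[p=q]$ or $[q=p]$ for $e_k$, and $[p>q]$ for $d_k$. A formula that mentions these variables contains the comparator.

\begin{definition}[Pigeonhole Formula]
Let $x,z$ be words of $n$ universal variables each, with variable sets $X,Z$. Let $f,g$ be words of $n$ existential variables each. Then $P_n$ is
\[
\forall x\forall z\,\exists f(X)\,\exists g(Z):\ [f=g]\leftrightarrow\bigl([x=z]\land\neg[x=0]\bigr).
\]
\end{definition}

The formula has $O(n)$ clauses, and $P_1$ is an encoding of Example~\ref{ex:pr}.

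\begin{theorem}\label{th:php}
For $n\ge1$, the formula $P_n$ has a refutation with $n$ expansions and no dependency removals. It has no refutation, of any size, with fewer than $n$ non-local steps.
\end{theorem}

\begin{proof}
Let $x$ name the pigeon $x$. Let $z$ name the pigeon $z$ if $z\ne0$, and the pigeon $N$ if $z=0$. The matrix says that $f=g$ exactly when $x$ and $z$ name the same pigeon. A Skolem function would therefore assign one of $N$ values to each of the pigeons $0,\dots,N$. For pigeons $i<j$, the first is named by some $x$ and the second by some $z$, so their values would differ. Hence $P_n$ is unsatisfiable.

Expanding all variables of $X$ preserves unsatisfiability and leaves only dependency sets of the form $\{z_1,\dots,z_i\}$. Corollary~\ref{cor:chain} completes the refutation.

For the lower bound, let the questions be the $N+1$ pigeons and the answers the $N$ words of length $n$. Implement $f$ by asking for the pigeon named by $x$, and $g$ by asking for the pigeon named by $z$. Compute all gates from their definitions. This implementation has cost at most $2$. No evaluation answered by an injective partial table falsifies the matrix. By the second statement of Theorem~\ref{th:extract}, $2W>N$. With~\eqref{eq:LW}, this gives $t\ge n$.
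\end{proof}

\subsection{Trading Expansions for Proof Size}

The next formula claims that a non-empty set of numbers has no largest element. We write $z^{(r)}$ for the first $r$ bits of a word $z$.

\begin{definition}[Maximum Formula]
For $0\le r\le n$, let $x$ be a word of $r$ universal variables and $z$ a word of $n$ universal variables, with variable sets $X,Z$. Let $f$ be a word of $n$ existential variables, and $b$ one further existential variable. Then $M_{n,r}$ is
\[
\forall x\forall z\,\exists f(X)\,\exists b(Z):\
\bigl(\neg[f=z]\lor b\bigr)\land\bigl(\neg[z^{(r)}=x]\lor\neg b\lor[f>z]\bigr).
\]
We set $M_n=M_{n,n}$.
\end{definition}

Thus $M_n$ says that the set described by $b$ contains all values of $f$, and that $f$ maps each element of this set to a larger number. It has $O(n)$ clauses and length $O(n^2)$.

\begin{lemma}\label{lem:lower}
If $L$ steps whose fan-outs have product $W$ lead from $M_n$ to the empty clause, then $2WL\ge2^n$.
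\end{lemma}

\begin{proof}
The questions are the numbers $0,\dots,N-1$. An answer is a pair of values for $f$ and $b$. Implement $f$ by asking $x$, implement $b$ by asking $z$, and compute all gates from their definitions. The cost is at most $2$. By Theorem~\ref{th:extract}, it suffices to answer any $N-1$ questions so that no evaluation among them falsifies the matrix.

If the question is the least number not asked before, answer $b=1$, and let $f$ be the least number that is still unasked afterwards. Such a number exists and is larger than the question. Answer every other question by $b=0$ and $f=0$.

Whenever we answer $b=1$, the value of $f$ exceeds the question, so the second clause holds. The number $0$ remains the least unasked number until it is asked, and so does each non-zero value of $f$ once it has been given. Hence every value of $f$ that is asked receives $b=1$, and the first clause holds.
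\end{proof}

The upper bound needs two simple tools. A \emph{multiplexer} for words $p,q$ and a variable $s$ consists of the gates ``if $s$ then $p_i$ else $q_i$''.

\begin{lemma}\label{lem:bits}
Let $G$ be a set of $O(1)$ variables. Let $\psi$ consist of $O(1)$ clauses over $G$, and of $O(1)$ comparators and multiplexers on words of length at most $n$. Suppose that the selectors $s$ lie in $G$, and that each variable outside $G$ belongs to a single bit position. Then every clause over $G$ implied by $\psi$ has a derivation by $O(n)$ resolution and weakening steps on clauses of bounded length.
\end{lemma}

\begin{proof}
Each position has $O(1)$ variables, and each clause involves only $G$ and two consecutive positions. Eliminate the variables outside $G$ by exhaustive resolution, position by position. This preserves the property just stated, so each position takes $O(1)$ steps. The remaining clauses have the same consequences over $G$ as $\psi$, and $O(1)$ further steps suffice.
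\end{proof}

\begin{lemma}\label{lem:elim}
Let $u$ be a word of $k$ distinct universal variables. Let $q$ be a word and $R$ a clause without variables of $q$, such that no variable of $q$ or $R$ depends on a variable of $u$. Then $R$ follows from $R\lor\neg[u=q]$ and the comparator by $O(k+1)$ resolution and reduction steps.
\end{lemma}

\begin{proof}
Resolving $R\lor\neg e_i$ with the definition of $e_i$ gives
\[
R\lor\neg e_{i-1}\lor u_i\lor q_i\qquad\text{and}\qquad R\lor\neg e_{i-1}\lor\neg u_i\lor\neg q_i.
\]
In both clauses the literal on $u_i$ is reducible. Reducing and then resolving on $q_i$ gives $R\lor\neg e_{i-1}$. If $q_i$ is a constant, one of the two clauses suffices. Finally, resolve with the unit clause $e_0$.
\end{proof}

\begin{theorem}[Trade-Off]\label{th:trade}
Let $n\geq1$ and $0\le t\le n$. Every refutation of $M_n$ with at most $t$ non-local steps has size at least $2^{n-t-3}$. There is a refutation of size $O(n^42^{n-t})$ whose only non-local steps are $t$ expansions. There is also one of this size whose only non-local steps are $t$ dependency removals by $\mathcal D^{\mathrm{rrs}}$.
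\end{theorem}

\begin{proof}
The lower bound follows from Lemma~\ref{lem:lower} and~\eqref{eq:LW}. For the upper bound, we first derive $M_{n,n-t}$ and then refute it. Clauses and variables are deleted as soon as they are no longer needed, so all formulas have length $O(n^2)$.

\emph{From $M_{n,r}$ to $M_{n,r-1}$.} Write $x=x'x_r$ and expand $x_r$. This gives words $f^0,f^1$ that depend on $x'$, and for $c\in\{0,1\}$ the clauses
\[
\neg[f^c=z]\lor b\qquad\text{and}\qquad\neg[z^{(r)}=x'c]\lor\neg b\lor[f^c>z].
\]
Define $f'=\max(f^0,f^1)$ by a comparator and a multiplexer. The variables of $f'$ depend exactly on $x'$. Add the comparators for $f',z$ and for $z^{(r-1)},x'$. The clause $\neg[f'=z]\lor b$ is implied, since $f'$ equals $f^0$ or $f^1$. The clause $\neg[z^{(r-1)}=x']\lor\neg b\lor[f'>z]$ is implied as well, since $f'\ge f^c$ for $c=z_r$. By Lemma~\ref{lem:bits}, both are derived in $O(n)$ steps. Deleting everything else leaves a renamed copy of $M_{n,r-1}$.

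\emph{Refuting $M_{n,r}$.} For $p=2^r-1,\dots,0$ we derive the clause
\[
H_p=[p>z^{(r)}]\lor\neg b.
\]
At stage $p$ we know that $b$ implies $z^{(r)}\le p$. This is trivial at the first stage and is expressed by $H_{p+1}$ afterwards. We add the comparators that we need and take four steps.
\begin{enumerate}
\item Suppose that $x=p$ and $f=z$. Then $b$ holds and $f>z$ fails. So $z^{(r)}\ne p$, and thus $f^{(r)}=z^{(r)}<p$. By Lemma~\ref{lem:bits}, we derive $R\lor\neg[f=z]$ for $R=\neg[x=p]\lor[p>f^{(r)}]$.
\item Since $\dep(R)\subseteq X$, Lemma~\ref{lem:elim} gives $R$.
\item Suppose that $x=p$, $b$ and $z^{(r)}\ge p$. Then $z^{(r)}=p$, so $f>z$ and $f^{(r)}\ge p$, which contradicts $R$. By Lemma~\ref{lem:bits}, we derive $H_p\lor\neg[x=p]$.
\item Since $\dep(H_p)\subseteq Z$, Lemma~\ref{lem:elim} gives $H_p$.
\end{enumerate}
The clause $H_0$ implies $\neg b$, and hence $\neg[f=z]$. Lemmas~\ref{lem:bits} and~\ref{lem:elim} now give the empty clause. Each stage takes $O(n)$ steps. With $r=n-t$, the total size is $O(tn^3+2^{n-t}n^3)$.

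\emph{Dependency removals instead of expansions.} We simulate the expansion of $u$ along the lines of~\cite{Bl}. Introduce gates $y^0=y$ and $y^1=y$ for all $y\in S_u$. For every clause $C$ of $\varphi^c$, the clause $\ell_c\lor C$ follows by unit propagation. Add these clauses and delete all others. Now paths starting from $\ell_c$ reach only literals on the variables $y^c$. So $\mathcal D^{\mathrm{rrs}}$ removes all dependencies on $u$ in one step, after which the literals $\ell_c$ are reducible. On our formulas this takes $O(n)$ steps.
\end{proof}

The last refutation uses only rules of DQRAT, apart from the removal of unused variables, which can be omitted. Taking $t=n$ gives the following.

\begin{corollary}\label{cor:dqrat}
The formulas $M_n$ have polynomial-size DQRAT refutations. Every polynomial-size family of such refutations contains at least $n-O(\log n)$ dependency removals, counted per universal variable and application. This remains true with \plus{} and $\mathcal D^{\forall\mathrm{pure}}$.
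\end{corollary}

\subsection{Independent Extension}

The system IndExtQURes~\cite{CP25,CP26} extends QU-resolution by two rules. The first adds new variables to the prefix. The second takes variables $y_1,y_2$ and a partial universal assignment $\tau$, called the \emph{condition}. It introduces a fresh existential variable $v$ with
\[
D_v=\bigl(\dep(y_1)\cup\dep(y_2)\bigr)\setminus\operatorname{dom}(\tau),
\]
together with clauses expressing $\tau\to\bigl(v\leftrightarrow\neg(y_1\land y_2)\bigr)$.

\begin{definition}[Nesting Depth]
Variables not introduced by the second rule have \emph{level} $0$. The level of $v$ is the larger of the levels of $y_1$ and $y_2$, plus $1$ if $\tau$ is non-empty. The \emph{nesting depth} of a refutation is the largest level in it.
\end{definition}

Ordinary extension does not raise the level, and the number of variables on each level is unrestricted.

\begin{theorem}\label{th:ind}
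Every IndExtQURes refutation of $M_n$ of nesting depth $d$ has at least $2^{(n-2)/(d+1)}-1$ rule applications. The formulas $M_n$ have polynomial-size IndExtQURes refutations, and these require nesting depth $\Omega(n/\log n)$.
\end{theorem}

\begin{proof}
Consider a step that makes several extensions at once, with all arguments already present, and with $k$ distinct non-empty conditions. It has fan-out $k+1$. Indeed, let the tree for $v$ compute $y_1$ and $y_2$ at the current universal assignment overwritten by $\tau$. This only needs the values on $D_v$, and it always satisfies the new clauses. The probe evaluates $A$ at $\mu'$ and at its $k$ overwritten versions.

Take a refutation with $s$ rule applications. Dependency sets never change, so we may reorder it. First add all variables of the first rule by one step (P5). Then, for each level in increasing order, make the extensions with non-empty conditions in one step, followed by the ordinary extensions one at a time. Finally, perform each resolution by (E1), and each reduction by (E2) and (E1).

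This gives $L\le2s+1$ and $W\le(s+1)^d$. By Lemma~\ref{lem:lower}, $4(s+1)^{d+1}\ge2^n$, which proves both lower bounds. The upper bound follows from Corollary~\ref{cor:dqrat}, since IndExtQURes p-simulates DQRAT~\cite{CP25}.
\end{proof}

\section{Conclusion}

We have determined what vivification, UPLA and \plus{} can refute when they are combined with universal reduction, clause deletion and new variables. Without non-local steps, they refute exactly the DQBFs that have no no-signalling model. They cannot save any expansion on $P_n$. On $M_n$, each of the first $n$ expansions is worth a factor of two in proof size, up to an overall polynomial factor. The lower bounds on the number of steps rest only on the elementary steps. They therefore also apply to any future technique that can be expressed by these steps, even if it calls a SAT solver.

Our lower bounds do not cover fork extension, the removal of dependencies from defined variables, or DQRAT with an unrestricted dependency rule. It remains open to characterize the formulas that are refutable with $t$ expansions for a fixed $t\ge1$, and to determine the worst-case number of expansions for an arbitrary given prefix.

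\end{document}
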